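# Safe and Efficient Switching for Networks of Uncertified Controllers: Fault Containment Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller with no stability certificate can be made safe by reverting to a stabilizing fallback whenever the two inputs differ by more than a threshold. In a large network this test has to be made at each node. We show that local tests can cascade, so that one fault, or noise alone, spoils performance arbitrarily far away. We remove the cascades by letting all nodes alternate between two thresholds on a common clock. The safeguards exchange no messages and are tuned from upper bounds on stability constants. We consider linear or nonlinear networks of bounded degree in which the fallback loop is stable and an intended reference loop is incrementally stable, with responses summable in space and time. We prove that: 1) under noise of finite variance, the cost at every node is bounded for arbitrary controllers; 2) the distance to the intended trajectory is bounded, with a constant independent of the network size, by the controller errors truncated at the threshold and the part of the noise above a fixed level. Hence $f$ arbitrary controllers cost $O(f)$ in total, plus a term per node that is super-exponentially small in the threshold for Gaussian noise. A variant with energy budgets removes this term from the long-run cost for i.i.d. noise with a known variance bound. Finally, identical unsynchronized switching rules that read only their own proposed inputs cannot give such a guarantee, and the ratio of our two thresholds is optimal up to a constant factor among common threshold schedules.

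## I. Introduction

Learned controllers usually come without a proof of stability. Lu and Mo [1] gave a simple remedy for linear systems: apply the learned input unless it differs from that of a stabilizing fallback by at least $M$, and in that case use the fallback for $t$ steps. The cost is then $O(M^2)$ for every learned gain. If the gain is stabilizing, $t$ is long enough and the noise is Gaussian, the safeguard costs only $O(e^{-cM^2})$. They asked for extensions to more general systems.

Such a safeguard is especially needed in large networks. When thousands of local controllers are learned from data, some of them will be wrong, and one wrong controller can destabilize the whole loop. The useful guarantee is then that each bad controller causes a bounded loss, however large the network is. The mechanism of [1] does not provide this. Run centrally, it lets one node force the entire network into fallback. Run separately at each node, it creates mixtures of the two controllers. A mixture can amplify signals even when both pure loops are stable, so that each override provokes another.

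This paper shows that a common clock solves the problem. Each node compares its own input difference with a threshold, which equals $\mu$ for $2t$ steps, then $M>\mu$ for $t$ steps, and so on. We assume only that the fallback loop and one *reference* loop are stable in the sense of Assumption 1, with gain at most $\Gamma$. The safeguards do not know the reference controller. Nothing is assumed about mixtures, and no small-gain, passivity or common Lyapunov condition is imposed. The main results are as follows.

1. The cost at every node is bounded for arbitrary, possibly adversarial, controllers and noise of finite variance (Theorem 3).
2. Let $M/\mu\ge4\Gamma^2$ and let $t$ be long enough. If $e$ is the error of the deployed controllers relative to the reference and $w$ is the disturbance, then the output $z$ and the reference output $\bar z$ satisfy
$$\|z-\bar z\|_p\le C\,\big\|\min(|e|,M)+(|w|-\sigma_0)_+\big\|_p,\qquad 1\le p\le\infty .$$
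Here $\sigma_0=\mu/(8\Gamma^2)$, and $C$ does not depend on the network size when degrees are bounded. For disturbances below $\sigma_0$, overrides occur only within a fixed distance of a faulty controller (Theorem 5).
3. With energy budgets in place of thresholds, and i.i.d. noise of second moment at most $\sigma_0^2$ per node, $f$ faulty controllers cause a long-run loss of $O(f)$. The loss is exactly zero when $f=0$ (Theorem 9).
4. The ingredients are needed. On a nonlinear chain with no faults, a single threshold loses order $M^2$ per node (Theorem 10). Identical unsynchronized switching rules fail on a fixed family of linear networks (Theorem 11). Every common threshold schedule needs a range $M/\mu$ of order $\Gamma^2$ (Theorem 12).

### Related Works

*Switching to a fallback.* The idea goes back to the Simplex architecture [2]. Recent versions treat nonlinear plants [3], learned policies [4] and partial observation [5], and it is a standard tool in adaptive LQR [6]–[8]. These schemes make one switching decision for the whole plant. We take from [1] the test on the input difference and the safety argument that follows from it. A test on accumulated energy, which we use in Section IV, appears in [7] for the state.

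*Safety and resilience of networks.* Dall'Anese [9] approximates a centralized barrier-function filter by filters that need no coordination. Kafash et al. [10] use a linear model to choose artificial actuator limits that shrink an attacker's reachable set. Stabilizability after losing some actuators is studied in [11], and [12] surveys resilience based on graph structure. Our question is different: how much of the intended performance survives away from the faults? The notion of a containment radius comes from distributed computing [13].

*Saturation and time variation.* Recovering a nominal response after saturation is the anti-windup problem [14], for which Yu and Ho [15] give a distributed, model-based design. Two older ideas resemble our schedule: time-varying feedback can remove decentralized fixed modes [16], and quantized control alternates between zooming in and out [17]. We know of no earlier safeguard that achieves the bound in item 2 from the stability of the two pure loops alone.

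### Outline

Section II gives the model and the switching strategy. Section III proves safety and containment, and Section IV treats energy budgets. Section V gives the three impossibility results, and Section VI concludes. Two supporting lemmas are proved in the appendices.

### Notations

The nodes form a finite graph $V$ with $N=|V|$ and distance $\operatorname{dist}$. A signal $y$ has a vector $y^i_k$ at node $i$ and time $k\in\mathbb Z$, and vanishes for $k<0$. We write $|y|$ for the array of Euclidean norms $|y^i_k|$. Inequalities, minima and positive parts $(\cdot)_+$ are taken entrywise. The norm $\|y\|_p$ is the $\ell_p$ norm of $|y|$ over all nodes and all times $k<T$, for any fixed $T\le\infty$.

A *kernel* $H$ consists of numbers $H_s(i,j)\ge0$ for $s\ge0$, and acts by
$$(Hy)^i_k=\sum_{s,j}H_s(i,j)\,y^j_{k-s}.$$
Its norm $\|H\|$ is the larger of $\max_i\sum_{s,j}H_s(i,j)$ and $\max_j\sum_{s,i}H_s(i,j)$. This norm is submultiplicative, and Schur's test gives $\|Hy\|_p\le\|H\|\,\|y\|_p$. For a matrix, $\|\cdot\|$ is the spectral norm.

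## II. Problem Formulation and Proposed Switching Strategy

Three controllers enter the problem.

- The *fallback controller* is certified and suggests the input $u^i_{0,k}$ at node $i$.
- The *primary controller* is arbitrary and suggests $u^i_{0,k}+\hat a^i_k$. We call $\hat a^i_k$ its *proposal*.
- The *reference controller* is what the primary controller was meant to be, for instance the optimal controller. It appears only in the analysis. Along the actual trajectory it would propose $a^i_k$.

The controller error is $e=\hat a-a$. Node $i$ applies $u^i_k=u^i_{0,k}+v^i_k$, where $v^i_k$ is chosen by its safeguard. The node is *overridden* if $v^i_k\ne\hat a^i_k$. Its cost is
$$J^i=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|z^i_k|^2,$$
where $z$ is a performance output. The basic example is the linear-quadratic network with $x_0=0$ and
$$x_{k+1}=Ax_k+Bu_k+w_k,\quad u_{0,k}=K_0x_k,\quad a_k=(K_r-K_0)x_k,\quad z^i_{k+1}=\big(Q_i^{1/2}x^i_{k+1},\,R_i^{1/2}u^i_k\big).\tag{1}$$

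In general, the plant with its fallback and reference controllers may be any strictly causal map $(v,w)\mapsto(a,z)$. Closing the loop by $v=a$, with the same $w$, defines the *reference trajectory* $(\bar a,\bar z)$ and its costs $\bar J^i$.

**Assumption 1.** There are $\Gamma\ge1$ and a kernel $G$, with $G_0=0$ and $\|G\|\le\Gamma$, such that for all signals $v,w$,
$$\max(|a|,|z|)\le G(|v|+|w|),\tag{2}$$
$$\max(|a-\bar a|,|z-\bar z|)\le G|v-a|,\qquad \max(|\bar a|,|\bar z|)\le G|w|.\tag{3}$$
Moreover, there is a function $\eta(r)\to0$ such that, for every $i$, the sum of $G_s(i,j)$ over the pairs $(s,j)$ with $s>r$ or $\operatorname{dist}(i,j)>r$ is at most $\eta(r)$.

Inequality (2) says that the fallback loop is stable, and (3) says that the reference loop is incrementally stable. The assumption allows nonlinear and time-varying plants, output feedback and dynamic controllers. Our constants depend on the network only through $\Gamma$, $\eta$ and the maximum degree. The next lemma gives standard cases in which these do not depend on $N$.

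**Lemma 2.** Suppose that balls of radius $r\ge1$ have at most $c_0r^{d_0}$ nodes, that $z$ is as in (1), and that $\|Q_i\|,\|R_i\|\le c_0$. Let $\lambda>0$ and $0<\rho<1$, and suppose that one of the following holds.

1. The network is (1). The blocks of $A,B,K_0,K_r$ satisfy $\|X_{ij}\|\le c_0e^{-\lambda\operatorname{dist}(i,j)}$, and $\|(A+BK)^s\|\le c_0\rho^s$ for $K\in\{K_0,K_r\}$.
2. The plant is $x_{k+1}=f(x_k,u_k)+w_k$ with $x_0=0$, and the two controllers are state feedback laws $\kappa_0,\kappa_r$. Each component of $f,\kappa_0,\kappa_r$ is $c_0$-Lipschitz, vanishes at the origin and depends only on nodes within distance one. Under either law, any two trajectories with the same disturbance satisfy $\max_i|x^i_s-\tilde x^i_s|\le c_0\rho^s\max_i|x^i_0-\tilde x^i_0|$.

Then Assumption 1 holds with an exponentially decaying $\eta$, and $\Gamma,\eta$ depend only on $c_0,d_0,\lambda,\rho$.

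The case $N=1$ of item 1 is the setting of [1]. Conditions under which the optimal gain decays as in item 1 are given in [18].

The strategy has thresholds $0<\mu<M$ and an integer dwell time $t\ge1$. For $k\in\mathbb Z$ let
$$M_k=\begin{cases}\mu,& k \bmod 3t\in[0,2t)\quad\text{(low phase)},\\ M,& k\bmod 3t\in[2t,3t)\quad\text{(high phase)}.\end{cases}$$

> **Algorithm 1** (safeguard at node $i$)
>
> **Input:** time $k$, fallback input $u^i_{0,k}$, proposal $\hat a^i_k$
>
> 1. If $|\hat a^i_k|\le M_k$, set $v^i_k\leftarrow\hat a^i_k$. Otherwise set $v^i_k\leftarrow0$.
> 2. Apply $u^i_k=u^i_{0,k}+v^i_k$.

For the efficiency results we require
$$\Lambda:=M/\mu\ge4\Gamma^2,\qquad \eta(t)\le\frac1{8\Gamma\Lambda}.\tag{4}$$

Since the fallback loop is stable, the low phase reduces any cascade to a size proportional to $\mu$. All thresholds then rise together, so far that the reference loop started from this level never reaches them. Away from the faults, the network therefore runs the pure reference loop for $t$ steps, which damps what remains of the cascade. Normal signals stay below $\mu$ and are unaffected by either phase.

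## III. Main Theoretical Results

### A. Upper Bound on the Cost

**Theorem 3.** Under Assumption 1, for any primary controllers and any $\mu<M$ and $t$, Algorithm 1 gives $|z|\le\Gamma M+G|w|$. If $\mathbb E|w^i_k|^2\le\sigma^2$ for all $i,k$, then $J^i\le\Gamma^2(M+\sigma)^2$ at every node.

*Proof.* Insert $|v|\le M$ into (2) and apply Minkowski's inequality. ∎

### B. Upper Bound on the Performance Loss

Let $b$ be the largest number of nodes in a ball of radius $3t^2$. Let $D_s(i,j)=1$ if $s<3t$ and $\operatorname{dist}(i,j)\le3t^2$, and $D_s(i,j)=0$ otherwise. Define
$$\sigma_0=\frac{\mu}{8\Gamma^2},\qquad \mathcal L=9\Gamma\Lambda\,D(I+G)^2,\qquad C=108\,\Gamma^4\Lambda\,t\,b .$$
Since $\|D\|\le3tb$ and $\|I+G\|\le2\Gamma$,
$$\|\mathcal L\|\le C/\Gamma,\qquad \|G\mathcal L\|\le C.\tag{5}$$

The next lemma contains the argument against cascades. We state it for abstract arrays, so that it also applies in Section IV.

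**Lemma 4.** Let $G$ be as in Assumption 1 and let (4) hold. Let $\alpha,\nu,\delta,\varepsilon,\omega$ be arrays on $V\times\mathbb Z$ with values in $[0,\infty]$. Call a point $(i,k)$ *clear* if $\alpha^i_k+\varepsilon^i_k<M_k$. Suppose that

- (i) $\nu^i_k\le M_k$ and $\delta\le\nu+\alpha$;
- (ii) $\alpha\le G(\nu+\omega)$;
- (iii) $\alpha\le G(\delta+\omega)$;
- (iv) $\delta\le\varepsilon$ at every clear point.

Put $\varphi=\min(\varepsilon,M)+(\omega-\sigma_0)_+$ and $\Psi=D(I+G)^2\varphi$. Then every point with $\Psi\le\mu/4$ is clear, and $\delta\le\mathcal L\varphi$ everywhere.

We can now state the main theorem. It holds on every trajectory, so the primary controllers may collude and may know the future disturbances.

**Theorem 5.** Suppose that Assumption 1 and (4) hold, and put
$$\varphi=\min(|e|,M)+(|w|-\sigma_0)_+ .$$
For all primary controllers and all disturbances, Algorithm 1 has the following properties.

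1. At every node and time, $|v-a|\le\mathcal L\varphi$ and $|z-\bar z|\le G\mathcal L\varphi$.
2. For every $p\in[1,\infty]$ and every horizon,
$$\|z-\bar z\|_p\le C\|\varphi\|_p,\qquad \|v-a\|_p\le(C/\Gamma)\|\varphi\|_p.\tag{6}$$
3. Let $r$ satisfy $\eta(r)\le1/(48\Gamma\Lambda tb)$. If $|w|\le\sigma_0$ and $e$ vanishes outside a set $\mathcal F$ of nodes, then no node at distance more than $3t^2+2r$ from $\mathcal F$ is ever overridden.

*Proof.* Apply Lemma 4 with
$$(\alpha,\nu,\delta,\varepsilon,\omega)=(|a|,|v|,|v-a|,|e|,|w|).$$
Condition (i) is immediate, and (ii) is part of (2). Condition (iii) follows from $|a|\le|a-\bar a|+|\bar a|$ and (3). At a clear point $|\hat a|\le|a|+|e|<M_k$, so the node is not overridden and $v-a=e$. This gives (iv).

The lemma yields $|v-a|\le\mathcal L\varphi$, and (3) completes item 1. Item 2 follows from (5).

For item 3, note that $\varphi\le M\mathbf 1_{\mathcal F}$. Hence $G\varphi\le\Gamma M$ everywhere, and $G\varphi\le\eta(r)M$ at distance more than $r$ from $\mathcal F$. At distance more than $2r$, splitting the outer sum at radius $r$ gives $G^2\varphi\le2\Gamma\eta(r)M$, and therefore $(I+G)^2\varphi\le4\Gamma\eta(r)M$. At distance more than $3t^2+2r$ we obtain $\Psi\le12tb\,\Gamma\eta(r)M\le\mu/4$. All such points are clear. ∎

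**Remark 6.** By item 1, an error of any size acts at most like a disturbance of size $M$ passed through a summable kernel. Under Lemma 2 this kernel decays exponentially in distance and time. The theorem holds simultaneously for every reference controller that satisfies the hypotheses. It also holds if a rejected proposal is clipped to norm $M_k$ instead of being set to zero.

For a random disturbance, define
$$\sigma^2=\sup_{i,k}\mathbb E|w^i_k|^2,\qquad \tau^2=\sup_{i,k}\mathbb E\big(|w^i_k|-\sigma_0\big)_+^2 .$$

**Corollary 7.** Suppose that Assumption 1 and (4) hold, that $\sigma<\infty$, and that $e$ vanishes outside $\mathcal F$. Then
$$\sum_i|J^i-\bar J^i|\le2C^2M(M+\sigma)\,|\mathcal F|+4C^2\sigma\tau N.$$
If each $w^i_k$ is centered Gaussian and $\sigma_0\ge\sigma>0$, then $\tau^2\le2\sigma^2\exp\!\big(-(\sigma_0-\sigma)^2/(2\sigma^2)\big)$. If $\mathbb E|w^i_k|^4\le m_4$ for all $i,k$, then $\tau\le\sqrt{m_4}/(4\sigma_0)$.

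*Proof.* Let $h_i=\sum_{s,j}(G\mathcal L)_s(i,j)\,(M\mathbf 1_{j\in\mathcal F}+\tau)$. By Theorem 5 and Minkowski's inequality, $\mathbb E|z^i_k-\bar z^i_k|^2\le h_i^2$. By (3), $\mathbb E|\bar z^i_k|^2\le\Gamma^2\sigma^2$. Thus $|J^i-\bar J^i|\le2\Gamma\sigma h_i+h_i^2$. From (5),
$$\sum_ih_i\le C(M|\mathcal F|+\tau N),\qquad\sum_ih_i^2\le2C^2(M^2|\mathcal F|+\tau^2N).$$
The first claim follows because $\Gamma\le C$ and $\tau\le\sigma$.

Gaussian concentration [19, Theorem 5.6] gives $\mathbb P(|w^i_k|>\sigma+x)\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$. Hence
$$\tau^2\le\int_0^\infty2x\,e^{-((\sigma_0-\sigma)^2+x^2)/(2\sigma^2)}\,dx,$$
which is the stated bound. The last claim follows from $(x-\sigma_0)_+\le x^2/(4\sigma_0)$. ∎

With $\Lambda$ and $t$ fixed and no faults, the loss per node is therefore $O(e^{-cM^2})$ for Gaussian noise and $O(1/M)$ under fourth moments. These are the rates of [1], now uniform in $N$.

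The next corollary concerns learned gains. Perturbation bounds for certainty equivalence [20] require the whole gain matrix to be accurate. Here only the average truncated error of its rows matters, and the learned gain may be destabilizing with probability one.

**Corollary 8.** Consider (1) with $Q_i\succeq I$, $R_i\succ0$ and noise that is i.i.d. in time, with mean zero and covariance $W$. Let $Q,R$ be the block diagonal weights, $P$ the Riccati solution and $K^*$ the optimal gain. Suppose that Assumption 1 and (4) hold with $K_r=K^*$. Let the primary input be $\hat K_kx_k$, where $\hat K_k$ depends arbitrarily on the past. Suppose that $\|(\hat K_k-K^*)_{ij}\|\le\beta^i_k\Pi_{ij}$, where $\Pi$ is a fixed nonnegative matrix with row and column sums at most one. Then
$$\mathbb E\sum_{k<T}\big(x_k^\top Qx_k+u_k^\top Ru_k\big)-T\operatorname{tr}(WP)\le8C^2\|R+B^\top PB\|\Big(M^2\sum_{i,\;k<T}\mathbb E\min(\beta^i_k,1)^2+NT\tau^2\Big).$$

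*Proof.* Completing squares with the Riccati equation shows that the left side equals
$$\mathbb E\sum_{k<T}(u_k-K^*x_k)^\top(R+B^\top PB)(u_k-K^*x_k)-\mathbb E\,x_T^\top Px_T ,$$
and $u-K^*x=v-a$. Write $w^+=(|w|-\sigma_0)_+$. Theorem 3 gives $|x|\le|z|\le2\Gamma M+Gw^+$. Treating the cases $\beta^i_k\le1$ and $\beta^i_k>1$ separately, we get
$$\min(|e|,M)\le2\Gamma M\min(\beta,1)+\Pi Gw^+ .$$
By (6), $\|v-a\|_2\le2C\big(M\|\min(\beta,1)\|_2+\|w^+\|_2\big)$. Square and take expectations. ∎

## IV. Extension to Lossless Switching Under Finite-Variance Noise

The term $\tau$ appears because Algorithm 1 reacts to individual large noise values. It vanishes from the long-run cost if the thresholds limit average energy instead. Each node keeps one account for each of the $3t$ positions in the period.

> **Algorithm 2** (safeguard at node $i$, with $E_0,\dots,E_{3t-1}$ initially zero)
>
> **Input:** time $k$, fallback input $u^i_{0,k}$, proposal $\hat a^i_k$
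>
> 1. Set $h\leftarrow k\bmod3t$.
> 2. If $E_h+|\hat a^i_k|^2\le M_k^2\big(\lfloor k/(3t)\rfloor+1\big)$, set $v^i_k\leftarrow\hat a^i_k$. Otherwise set $v^i_k\leftarrow0$.
> 3. Set $E_h\leftarrow E_h+|v^i_k|^2$ and apply $u^i_k=u^i_{0,k}+v^i_k$.

Let $\mathcal J^i=\limsup_T T^{-1}\sum_{k<T}|z^i_k|^2$ be the pathwise cost, and define $\bar{\mathcal J}^i$ in the same way from $\bar z$.

**Theorem 9.** Suppose that Assumption 1 and (4) hold and that $e$ vanishes outside $\mathcal F$. At each node, let the noise be i.i.d. in time with $\mathbb E|w^i_k|^2\le\sigma_0^2$. Under Algorithm 2, almost surely:

1. $\mathcal J^i\le\Gamma^2(M+\sigma_0)^2$ at every node;
2. $\sum_i|\mathcal J^i-\bar{\mathcal J}^i|\le2\Gamma CM^2|\mathcal F|$;
3. with $r$ as in Theorem 5, each node at distance more than $3t^2+2r$ from $\mathcal F$ is overridden only finitely often.

*Proof.* For a signal $y$, define the $3t$-periodic array
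$$[y]^i_k=\limsup_{n\to\infty}\Big(\frac1n\sum_{q=0}^{n-1}|y^i_{k+3tq}|^2\Big)^{1/2}.$$
Each entry satisfies the triangle inequality as a function of $y$.

*a) Kernel bounds pass to these arrays.* Suppose that $|y|\le G|y'|$ and that $[y']$ is finite. There are finitely many nodes and positions, so $\sum_{l<T}|y'^{\,j}_l|^2\le cT$ for some $c$ and all $j,T$. For fixed $k$, the averages that define $[y']^j_{k-s}$ are therefore bounded uniformly in $n$, $j$ and $s\ge0$. Minkowski's inequality and the reverse Fatou lemma now give $[y]\le G[y']$.

*b) Lemma 4 applies.* Take
$$(\alpha,\nu,\delta,\varepsilon,\omega)=([a],[v],[v-a],[e],[w]).$$
The strong law of large numbers gives $\omega\le\sigma_0$ almost surely, and the accounts enforce $\nu^i_k\le M_k$. Condition (i) follows. By part a), (2) gives (ii). In particular $\alpha$ and $\delta$ are finite, so (3) gives (iii).

At a clear point, $[\hat a]^i_k<M_k$. An account never exceeds the total energy of the earlier proposals at its position. Hence all but finitely many proposals at this position are accepted, and $\delta^i_k=\varepsilon^i_k$. This proves (iv).

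*c) Conclusion.* Here $\varphi\le M\mathbf 1_{\mathcal F}$, so item 3 follows as in Theorem 5. The quantity $(\mathcal J^i)^{1/2}$ is a seminorm of $z^i$ and is at most $\max_k[z]^i_k$. Thus (2) gives item 1, and (3) gives $\bar{\mathcal J}^i\le\Gamma^2\sigma_0^2$. By Lemma 4 and (3),
$$\big|(\mathcal J^i)^{1/2}-(\bar{\mathcal J}^i)^{1/2}\big|\le\max_k\,[z-\bar z]^i_k\le M\sum_{s}\sum_{j\in\mathcal F}(G\mathcal L)_s(i,j).$$
Multiply by $(\mathcal J^i)^{1/2}+(\bar{\mathcal J}^i)^{1/2}\le2\Gamma M$ and sum over $i$ using (5). ∎

With $\mu=8\Gamma^2\sigma$, the total loss is $O(\sigma^2|\mathcal F|)$. No switching rule can improve this order, since in a decoupled network a faulty controller that always proposes zero makes its own node pay the fallback cost. When $\mathcal F$ is empty, the long-run loss is zero at a fixed safety level.

## V. Examples of Cascades

This section shows that the second threshold, the common clock and the quadratic ratio in (4) are all needed.

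A *relay network* consists of cells arranged in a rooted tree, which may be a chain. Cell $c$ has a scalar state $y^c$, initially zero, and two nodes $c^+,c^-$. Two nodes are adjacent if their cells are equal or adjacent. The fallback input is zero, and
$$a^{c^+}=y^c,\qquad a^{c^-}=y^c/2,\qquad z_{k+1}=v_k-a_k .$$
The reference controller thus has zero cost and is optimal. If $c'$ is a child of $c$, then
$$y^{c'}_{k+1}=F\big(2v^{c^-}_k-v^{c^+}_k,\;w^{c'}_k\big),\tag{7}$$
where $F$ is Lipschitz and $F(0,0)=0$. At the root the first argument is zero. The disturbance $w^c$ is assigned to node $c^+$.

Since $2a^{c^-}-a^{c^+}=0$, we may replace $v$ by $v-a$ in (7). Hence a kernel $H$ of lag one and range one satisfies the bounds on $a$, $a-\bar a$ and $\bar a$ in Assumption 1. With $S$ the unit delay, the whole assumption holds for
$$G=H+S+SH,\qquad \Gamma=2\|H\|+1.\tag{8}$$
Here $\eta(2)=0$, and $\Gamma$ depends only on the Lipschitz constant of $F$ and the number of children per cell.

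### A. A Single Threshold

**Theorem 10.** Consider a non-anticipative safeguard that keeps $|v|\le M$ and does not override a node as long as all its proposals have had norm at most $3M/4$. Take the relay chain with $F(x,w)=\operatorname{sat}(6x+w)$, where $\operatorname{sat}$ clips to $[-3M/2,3M/2]$. Let $e=0$, and let the $w^c_k$ be i.i.d., symmetric and unbounded. Then
$$\liminf_{N\to\infty}\frac1N\sum_i(J^i-\bar J^i)\ge\frac{M^2}{16}.$$

This covers clipping at $M$, and local copies of the mechanism of [1] with any dwell time. The constant $\Gamma$ of this chain does not depend on $M$. By Corollary 7, Algorithm 1 with the same $M$ loses only $O(e^{-cM^2})$ per node under Gaussian noise.

*Proof.* Call a cell *on* if $|y^c_k|=3M/2$. Put $\gamma=\mathbb P(w^c_k\ge3M/2)$, so that $0<\gamma\le1/2$. Node $c^-$ is never overridden, so the first argument in (7) is $x=y^c_k-v^{c^+}_k$.

If $c$ is on, then $|6x|\ge3M$, and its child is off at the next step with conditional probability at most $\gamma$. Whatever $x$ is, the child is on with conditional probability at least $\gamma$, by symmetry. The probability $f_c(k)$ that cell $c$ is on therefore satisfies
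$$f_{c+1}(k+1)\ge\gamma+(1-2\gamma)f_c(k).$$
Numbering cells from zero, we get $f_c(k)\ge\frac12\big(1-(1-2\gamma)^c\big)$ for $k\ge c$. A cell that is on pays at least $M^2/4$, and each cell has two nodes. ∎

### B. Unsynchronized Rules

Suppose that every node runs an independent copy of the same causal algorithm, which reads its own proposals and chooses $v\in\{0,\hat a\}$. Memory and randomization are unrestricted.

Call the rule *unsynchronized* if, after a history of zero proposals, the probability $\pi(s)$ of accepting the proposal $s$ does not depend on the time. Call it *nontrivial* if $\pi(s_0)>1/2$ for some $s_0>0$ and $\pi(s)\le1/2$ for all large $s$. The mechanism of [1] has both properties. So does Algorithm 1 if the nodes have independent, uniformly random clock offsets.

**Theorem 11.** For every nontrivial unsynchronized rule there is $s>0$ with the following property. Take the linear relay network with $F(x,w)=x+w$, eight children per cell, any depth $n$ and $w=0$. A single erroneous proposal of size $s$ causes $\|z-\bar z\|_2^2\ge4ns^2$ with probability at least $1/4$. For a deterministic rule, the same bound holds surely on the chain.

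Since $\|\varphi\|_2\le s$, no such rule satisfies (6) with a constant independent of the network size.

*Proof.* By repeatedly doubling $s_0$, choose $s$ with $\pi(s)>1/2\ge\pi(2s)$. Let the minus node of the root propose $s$ at time zero. It is accepted with probability above $1/2$, and then every child has $y=2s$ at time one.

A cell at depth $l$ sees only zero proposals before time $l$. Say that it *fires* if at time $l$ its state is $2s$, its minus node accepts and its plus node rejects. Given the state $2s$, this has probability $\pi(s)(1-\pi(2s))>1/4$, independently across cells. A firing cell pays $4s^2$ and passes the state $2s$ to all its children.

The firing cells thus contain a Galton–Watson process with offspring law $\mathrm{Bin}(8,1/4)$. Its generating function at $1/2$ equals $(7/8)^8<1/2$, so it survives with probability at least $1/2$. For a deterministic rule, $\pi(s)=1$ and $\pi(2s)=0$, so every cell below the root fires. ∎

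### C. The Ratio of the Thresholds

**Theorem 12.** Let $g>1$ and $0<\mu\le M<g^2\mu$. Suppose that at time $k$ all nodes accept the proposals of norm at most $M_k$ and set the others to zero, where $(M_k)$ is any deterministic sequence in $[\mu,M]$. For every $n$ there is a linear time-invariant chain that satisfies Assumption 1 with $\Gamma=4g+1$ and $\eta(4)=0$, on which a single erroneous proposal of norm at most $g\mu$, with no disturbance, causes $\|z-\bar z\|_2^2\ge ng^2\mu^2$.

A schedule that contains faults on all networks with constant $\Gamma$ therefore needs $M/\mu\ge(\Gamma-1)^2/16$, while $4\Gamma^2$ suffices by Theorem 5.

*Proof.* Put $\ell(k)=\mu$ if $M_k<g\mu$, and $\ell(k)=g\mu$ otherwise. Then
$$\ell(k)\le M_k<g\,\ell(k).\tag{9}$$
Let $k_0<k_1<\cdots$ be the times $k\ge0$ with $\ell(k+1)\le\ell(k)$. Since $\ell$ takes at most two values, consecutive terms differ by at most two.

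We use cells $0,\dots,n$ with the same graph and output $z$ as above. Give each node a time $T$ and an amplitude $h$:
$$T(c^-)=k_c,\quad h(c^-)=\ell(k_c),\qquad T(c^+)=k_{c-1}+1,\quad h(c^+)=g\,\ell\big(T(c^+)\big),$$
with the convention $T(0^+)=k_0$. Let $a=0$ in cell $0$. For each node $i$ of cell $c+1$ and all $k\in\mathbb Z$, define
$$a^i_{T(i)+k}=h(i)\left(\frac{v^{c^-}_{T(c^-)+k}}{h(c^-)}-\frac{v^{c^+}_{T(c^+)+k}}{h(c^+)}\right).\tag{10}$$

All delays in (10) lie in $\{1,2,3\}$. We have $h(c^-)\le g\mu\le h(c^+)$, and the choice of $k_c$ gives $h((c+1)^+)\le g\,h(c^-)$. So every coefficient in (10) has magnitude at most $g$. The bracket vanishes when $v$ is replaced by $a$, so $v$ may again be replaced by $v-a$. Hence (8) holds with $\|H\|\le2g$ and $\eta(4)=0$.

Let node $0^-$ propose $h(0^-)$ at time $k_0$. By (9) this is accepted, and the bracket in (10) equals one for $c=k=0$. Whenever the bracket of cell $c$ equals one at $k=0$, each node $i$ of cell $c+1$ proposes $h(i)$ at time $T(i)$. By (9), the minus node accepts and the plus node rejects, so the next bracket also equals one. Each of the $n$ rejections costs at least $g^2\mu^2$. ∎

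## VI. Conclusion

When the fallback and reference loops satisfy Assumption 1, two thresholds on a common clock limit the loss from each uncertified controller to an amount that does not grow with the network. With energy budgets and a bound on the noise variance, the safeguard has no long-run cost in the absence of faults. The examples show why a single threshold and unsynchronized rules fail, and that the threshold ratio has the optimal order.

Several limits remain. The nodes must agree exactly on $k\bmod3t$. The constant $C$ contains the size of a ball of radius $3t^2$ and has not been optimized. Theorem 9 is asymptotic in time. Theorem 11 does not cover rules that differ between nodes or exchange messages, and it would be useful to know how little communication can replace the clock.

## Appendix A. Proof of Lemma 2

Since balls grow polynomially, it suffices to prove (2) and (3) with $G_s(i,j)=c\,e^{-\lambda'(s+\operatorname{dist}(i,j))}$ for $s\ge1$, where $c,\lambda'>0$ depend only on $c_0,d_0,\lambda,\rho$.

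*a) Linear case.* The state satisfies
$$x_{k+1}=(A+BK_0)x_k+Bv_k+w_k=(A+BK_r)x_k+B(v_k-a_k)+w_k .$$
Each signal on the left of (2) and (3) is therefore a strictly causal convolution of the signals on the right.

For a block matrix $X$, consider the largest row or column sum of $e^{\lambda\operatorname{dist}(i,j)/2}\|X_{ij}\|$. This norm is submultiplicative and dominates $\|X\|$. By polynomial growth, it is bounded for $A,B,K_0,K_r$. It follows that the $(i,j)$ block of each convolution coefficient at lag $s$ is at most both $c_1\rho^s$ and $c_1^se^{-\lambda\operatorname{dist}(i,j)/2}$, for some $c_1\ge1$.

Choose $\vartheta\in(0,1)$ with $\rho^{1-\vartheta}c_1^{\vartheta}<1$. The geometric mean of the two bounds, with weights $1-\vartheta$ and $\vartheta$, has the required form.

*b) Nonlinear case.* Under either law, $x^i_s$ depends only on the initial states within distance $2s$ of $i$. Changing $\tilde x_0$ to agree with $x_0$ outside this ball shows that
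$$|x^i_s-\tilde x^i_s|\le c_0\rho^s\max_{\operatorname{dist}(i,j)\le2s}|x^j_0-\tilde x^j_0|.\tag{11}$$

Put $d=v-a$, so that $u_k=\kappa_r(x_k)+d_k$. Let $x^{(l)}$ be the trajectory obtained by setting $d_k=0$ for $k\ge l$. Then $x^{(0)}=\bar x$ is the reference state, and $x^{(k)}_k=x_k$.

The trajectories $x^{(l)}$ and $x^{(l+1)}$ agree up to time $l$. At time $l+1$ they differ at node $j$ by at most $c_0\sum_{\operatorname{dist}(j,j')\le1}|d^{j'}_l|$, and afterwards (11) applies. Summing over $l$ gives
$$|x^i_k-\bar x^i_k|\le c_2\sum_{s\ge1}\rho^s\sum_{\operatorname{dist}(i,j)\le2s}|d^j_{k-s}| .$$

Cutting off $w$ in the reference loop gives the same bound for $|\bar x|$ in terms of $|w|$. Cutting off $(v,w)$ in the fallback loop gives it for $|x|$ in terms of $|v|+|w|$. Finally, $a=\kappa_r(x)-\kappa_0(x)$ and $u=\kappa_0(x)+v=\kappa_r(x)+d$ are local Lipschitz functions that vanish at the origin. So the bounds pass to $a$ and $z$, with a kernel of size $O(\rho^s)$ and range $O(s)$. Such a kernel is dominated by one of the required form. ∎

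## Appendix B. Proof of Lemma 4

Write
$$\theta=\min(\varepsilon,M),\qquad\xi=G\omega,\qquad\zeta=(I+G)(\xi+\theta),\qquad\psi=(I+G)^2\varphi .$$
We have $\xi+\theta\le\Gamma\sigma_0+(I+G)\varphi$ and $(1+\Gamma)\Gamma\sigma_0\le\mu/4$. Therefore
$$\zeta\le\mu/4+\psi.\tag{12}$$
Also, (4) gives $2\Gamma M\eta(t)\le\mu/4$.

*a) Three bounds on $\delta$.* By (i) and (ii), at every point
$$\delta\le M+\Gamma M+\xi\le2\Gamma M+\xi.\tag{13}$$
If $l\bmod3t\in[t,2t)$, then the times $l-t,\dots,l$ all belong to the low phase. At such a time $l$, (i) and (ii) give, at every node,
$$\delta\le\mu+\Gamma\mu+\eta(t)M+\xi\le3\Gamma\mu+\xi.\tag{14}$$
At a clear point $\varepsilon<M$, so (iv) gives
$$\delta\le\theta.\tag{15}$$

*b) One step.* The *near past* of $(j,l)$ is the set of points $(j',l')$ with $\operatorname{dist}(j,j')\le t$ and $l-t\le l'<l$. Suppose that $\psi^j_l\le\mu/4$, and that $\delta\le c+\xi+\theta$ on the near past for some constant $c\ge0$.

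By (12), $\theta^j_l\le\zeta^j_l\le\mu/2<M$, so $\varepsilon^j_l=\theta^j_l$. Now apply (iii), recalling that $G_0=0$. Use the assumed bound on the near past and (13) outside it. At $(j,l)$ this yields
$$\alpha+\varepsilon\le\Gamma c+2\Gamma M\eta(t)+G(\xi+\theta)+\xi+\theta\le\Gamma c+\frac\mu4+\zeta\le\Gamma c+\frac{3\mu}4.\tag{16}$$

*c) Induction over a cone.* Let $\Psi^i_k\le\mu/4$. Let $k_0$ be the last time not after $k$ at which a high phase begins, so that $k-k_0<3t$. Consider the cone
$$\mathcal C=\{(j,l):k_0\le l\le k,\ \operatorname{dist}(i,j)\le t(k-l)\}.$$
Since $\Psi=D\psi$, we have $\psi\le\mu/4$ on $\mathcal C$. We show by induction on $l$ that every $(j,l)\in\mathcal C$ is clear.

A point of the near past of $(j,l)$ with time at least $k_0$ lies in $\mathcal C$. It is clear by the induction hypothesis, so it satisfies (15). Any other point of the near past has its time in $[k_0-t,k_0)$, so it satisfies (14). There are two cases.

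- If $l<k_0+t$, then $M_l=M$, and (16) applies with $c=3\Gamma\mu$. It gives $\alpha+\varepsilon\le3\Gamma^2\mu+3\mu/4<4\Gamma^2\mu\le M$.
- If $l\ge k_0+t$, then the whole near past is clear, and (16) applies with $c=0$. It gives $\alpha+\varepsilon<\mu\le M_l$.

In both cases $(j,l)$ is clear. In particular, $(i,k)$ is clear.

*d) The bound on $\delta$.* Note that $\theta\le\varphi\le\psi\le\Psi$. Where $\Psi\le\mu/4$, the point is clear, and (15) gives $\delta\le\Psi$. Where $\Psi>\mu/4$, we use (13), then $\xi\le\zeta$ and (12), to get
$$\delta\le2\Gamma\Lambda\mu+\mu/4+\psi\le(8\Gamma\Lambda+2)\Psi .$$
Since $\Gamma\Lambda\ge4$, in both cases $\delta\le9\Gamma\Lambda\Psi=\mathcal L\varphi$. ∎
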